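# Existence of the maximum likelihood estimator for left-truncated log-logistic distributions with a moving truncation point

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a given truncation point, a criterion of Kreer et al. decides whether the maximum likelihood estimator of the left-truncated log-logistic distribution exists or degenerates to a Pareto distribution. Here the truncation point moves through a fixed sample. For a complete log-logistic sample of size $N$, the estimator is first lost when $K_N$ observations remain, and $K_N^3/(12N^2)$ is asymptotically chi-square with one degree of freedom. The estimator is then regained and lost again, on average about $2.177\,N^{1/3}$ times. The probability that it exists at every truncation point leaving at least three observations is asymptotic to $h/N$, where $h>0$. For a Pareto sample this probability is asymptotic to $\sqrt{6/\pi}\,hN^{-3/2}$, with the same $h$.

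## 1 Preliminaries

The log-logistic distribution was proposed as a model for incomes by Fisk [1] and is widely used in hydrology and survival analysis. Data in these fields are often trusted only above some level. For $\alpha,\beta>0$ and $x_0\ge0$ we write $X\sim LL(\alpha,\beta;x_0)$ if

$$\mathbb P(X>x)=\frac{1+\eta}{1+(x/\alpha)^\beta},\qquad x>x_0,\qquad \eta=(x_0/\alpha)^\beta. \tag{1}$$

The case $x_0=0$ is the complete distribution. For $x_0>0$ and $\alpha\to0$ one obtains the Pareto tail $(x/x_0)^{-\beta}$.

Truncation can destroy the maximum likelihood estimator (MLE), as del Castillo [2] showed for the normal distribution. For the log-logistic distribution, Kreer, Kızılersü, Guscott, Schmitz and Thomas [3] found an existence criterion that compares two numbers $\beta_0$ and $\beta_C$. Their theory concerns one given truncation point, while their applications fit the same data at several. This suggests a question:

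*For a fixed sample, at which truncation points does the MLE exist?*

One might expect a single critical point, with existence below it and failure above it. We show that the two alternate, and we determine where the failures start, how many to expect, and how likely they are to be avoided.

The closest earlier work is on threshold selection in extreme value statistics. Del Castillo, Daoudi and Lockhart [4] showed that the residual coefficient of variation of an exponential sample, as a function of the threshold, has the finite-dimensional limits of a time-changed Brownian motion. Wadsworth [5] used an independent-increment structure of estimators at nested thresholds. The linearisation of our criterion is essentially the diagnostic of Guillou and Hall [6], and $N^{2/3}$ is the familiar scale at which the bias and noise of the Hill estimator balance [7]. To our knowledge, the set of thresholds at which an estimator exists has not been studied. Weak convergence to a Gaussian process would not give the probabilities of order $1/N$ or the crossing counts obtained below.

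Two ideas come from the theory of random walks. A chi-square law for a last passage time goes back to Robbins, Siegmund and Wendel [8]. For the probability of staying positive we adapt the approach of Denisov, Sakhanenko and Wachtel [9, 10], which combines a martingale identity with a Brownian approximation. The theorems in [10] treat centred walks and deterministic boundaries. Our process is a nonlinear function of the whole sample and has a drift, so they do not apply directly.

Section 2 states the results. Section 3 gives critical values, Section 4 an example, and Section 5 the proofs.

## 2 Mathematical results

### 2.1 The existence criterion

Let $X_{(1)}>\dots>X_{(N)}>X_{(N+1)}:=x_0$ be the ordered sample. A positive truncation point $x_L$ in the *$k$-th gap* $[X_{(k+1)},X_{(k)})$ retains $k$ observations. We always take $k\ge2$, and we fit $LL(\alpha,\beta;x_L)$ to the retained observations.

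For a nonzero vector $s\in[0,\infty)^k$ with mean $\bar s$, put

$$\Psi(s)=\frac k2-\sum_{i=1}^k e^{-z_i},\qquad z_i=\frac{s_i}{\bar s}.$$

Let $\Delta(x_L)=\Psi(s)$ with $s_i=\ln(X_{(i)}/x_L)$. In [3], $\beta_0=1/\bar s$ and $\beta_C$ is the solution of $\sum e^{-\beta s_i}=k/2$. Hence $\beta_0>\beta_C$ is the same as $\Delta(x_L)>0$.

**Lemma 1 (Criterion).** *The likelihood at the truncation point $x_L$ attains its supremum if and only if $\Delta(x_L)>0$.*

The "if" part is Theorem 1(1) of [3]. The converse is stated in Corollary 1(2) there. Since the argument in [3] identifies the Pareto fit only as a local maximum, Section 5.1 supplies a short global proof.

### 2.2 The degenerate truncation points

Call $x_L$ *degenerate* if $\Delta(x_L)\le0$. Write

$$D_k=\Delta(X_{(k)}-),\qquad D_k^+=\Delta(X_{(k+1)})$$

for the values at the two ends of the $k$-th gap.

**Theorem 1 (Shape of the degenerate set).** *For every sample of distinct values the following holds.*

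1. *$\Delta$ is continuous and strictly decreasing on each gap, and $D_2=-e^{-2}$.*
2. *At each observation $\Delta$ jumps upwards by at least $\frac12-\frac1e$.*
3. *The degenerate set is a nonempty finite union of intervals. Each starts at $x_0$ or at a root of $\beta_0=\beta_C$, and ends at an observation.*

Thus the MLE is lost continuously, and is regained only when an observation is discarded. The $k$-th gap contains degenerate points exactly when $D_k<0$.

Let $x^*$ be the infimum of the degenerate set, let $J_N$ be the number of its maximal intervals, and put

$$K_N=\max\{k\le N: D_k<0\}.$$

The event $K_N<m$ says that the MLE exists at *every* truncation point retaining at least $m$ observations.

### 2.3 Main theorems

A *log-logistic sample* consists of $N$ independent observations from (1), with fixed parameters. Put

$$n=(1+\eta)N,$$

so that $n=N$ for a complete sample. A *Pareto sample* is defined in the same way from the tail $(x/x_0)^{-\beta}$. Unless stated otherwise, limits are taken as $N\to\infty$.

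**Theorem 2 (The first failure).** *For a log-logistic sample the following holds.*

1. *For every $\varepsilon>0$,*
$$\sup_{m\ge2}\Big|\mathbb P(K_N<m)-\mathbb P\Big(\chi_1^2<\frac{m^3}{12n^2}\Big)\Big|=O(N^{-1/3+\varepsilon}).$$
2. *Both $K_N^3/(12n^2)$ and $\frac n{12}(\alpha/x^*)^{3\beta}$ converge in law to $\chi_1^2$.*
3. *The weighted share $Q_N=3K_N^{-3}\sum_{k:\,D_k<0}k^2$ of gaps containing degenerate points is asymptotically uniform on $[0,1]$, and asymptotically independent of $K_N^3/n^2$.*

By Theorem 1 we always have $K_N\ge2$. The next theorem gives the probability that nothing worse happens.

**Theorem 3 (Existence at all truncation points).** *There are universal constants $h_m\in(0,\infty)$, $m\ge3$, with $h_m\sim m^{3/2}/\sqrt{6\pi}$ as $m\to\infty$, such that the following holds.*

1. *For a log-logistic sample and fixed $m\ge 3$, $\ \mathbb P(K_N<m)\sim h_m/n$.*
2. *For a log-logistic sample and $m\to\infty$ at any rate, $\ \mathbb P(K_N<m)\sim\mathbb P(\chi_1^2<m^3/(12n^2))$.*
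3. *For a Pareto sample and fixed $m\ge3$, $\ \mathbb P(K_N<m)\sim\sqrt{6/\pi}\;h_m\,N^{-3/2}$.*

The constant $h_m$ is the mean overshoot of a weighted random walk, defined in Lemma 7. The constant in the abstract is $h_3$.

**Theorem 4 (Number of failures).** *For a log-logistic sample,*

$$\mathbb E J_N\sim\frac{24^{1/6}\,\Gamma(1/6)}{\sqrt{6\pi}}\;n^{1/3}\approx2.177\,n^{1/3}.$$

*For a Pareto sample, $\mathbb EJ_N\sim\sqrt{6N/\pi}$.*

## 3 Critical values and a hypothesis test

Theorem 2 gives the following limiting quantiles.

| Level | 5% | 50% | 85% | 90% | 95% | 99% |
|---|---|---|---|---|---|---|
| $K_N/n^{2/3}$ | 0.361 | 1.761 | 2.919 | 3.190 | 3.586 | 4.302 |

So with asymptotic probability 95%, the MLE exists simultaneously at all truncation points retaining at least $3.586\,n^{2/3}$ observations.

If $k^3/(12n^2)\to t>0$, Lemmas 3 and 4 below give $\mathbb P(D_k<0)\to\Phi(-\sqrt t)$, where $\Phi$ is the standard normal distribution function. Theorem 2 gives $\mathbb P(K_N\ge k)\to2\Phi(-\sqrt t)$. Asking for existence at all lower truncation points as well therefore doubles the limiting risk of failure.

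For a complete sample, the law of $K_N$ does not depend on $\alpha$ or $\beta$. Rejecting the log-logistic hypothesis when $K_N>3.586\,N^{2/3}$ is a test of asymptotic level 5% that needs no optimisation. By Lemma 7(1), it accepts a Pareto sample with probability $O(N^{-1/2})$. The error bound in Theorem 2 decays slowly, so for moderate $N$ the critical values should be simulated.

## 4 Application to real world data

### 4.1 Bladder cancer data

The remission times listed in [3, Section 4.1] were fitted there at truncation points up to 12 months, and the MLE existed each time. The values above 24 months are

$$79.05,\ 46.12,\ 43.01,\ 36.66,\ 34.26,\ 32.15,\ 26.31,\ 25.82,\ 25.74.$$

They already show the alternation described in Theorem 1.

| $x_L$ | $k$ | $\beta_0$ | $\Delta(x_L)$ | MLE exists |
|---|---|---|---|---|
| 24 | 9 | 2.41 | 0.23 | yes |
| 25.7 | 9 | 2.89 | −0.19 | no |
| 27 | 6 | 2.15 | 0.41 | yes |

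The first two rows use the same nine observations.

### 4.2 Outlook

We have not found $h_m$ in closed form, and for $J_N$ we have determined the mean but not a limit law. The truncated Weibull and log-normal families also have Pareto limits, and the same questions can be asked of them.

## 5 Proofs for the theorems of Section 2

Positive constants $c,C$ may depend on $\eta$, and $\mathcal N$ is a standard normal variable. We write $O_*(a)$ for a random variable whose $L^r$ norm is at most $C_ra$ for every $r\ge1$. An event is *negligible* if its probability is $O(N^{-A})$ for every $A$. By Markov's inequality, polynomially many $O_*(a)$ variables are all bounded by $N^\varepsilon a$ outside a negligible event.

We use three standard results.

* *Harris's inequality* [11]. Two square-integrable, coordinatewise nondecreasing functions of independent real variables have nonnegative covariance.
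* *Burkholder's inequality.* A sum of martingale differences of sizes $O_*(a_j)$ is $O_*\big((\sum a_j^2)^{1/2}\big)$.
* *The Komlós–Major–Tusnády (KMT) theorem* [12]. Let $\xi_j$ be i.i.d. with mean 0, variance 1 and a finite moment generating function near 0. They can be coupled with a standard Brownian motion $W$ so that $\max_{j\le L}|\xi_1+\dots+\xi_j-W(j)|$ exceeds $C\ln L+x$ with probability at most $Ce^{-cx}$.

### 5.1 Proof of Lemma 1 and Theorem 1

**Proof of Lemma 1 ("only if").** With $\lambda=(\alpha/x_L)^\beta$, the log-likelihood is, up to a constant,

$$\varphi(\lambda,\beta)=k\ln(1+\lambda)+k\ln\beta-k\beta\bar s-2\sum_i\ln(1+\lambda e^{-\beta s_i}).$$

Put $b=\beta\bar s$ and $\kappa=b-1-\ln b\ge0$. Let $E$ be standard exponential. For $z>0$, let $R=be^{(1-b)E}$ if $E\le z$, and $R=(1+\lambda)e^{(1-b)z}$ otherwise. For $\lambda>0$ the variable $R$ is not constant, so Jensen's inequality gives

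$$\ln(1+\lambda e^{-bz})=\ln\mathbb ER>\mathbb E\ln R=e^{-z}\ln(1+\lambda)-(1-e^{-z})\kappa.$$

Summing over $z=z_i$ yields

$$\varphi(\lambda,\beta)-\varphi(0,\beta_0)<2\Delta(x_L)\,\big[\ln(1+\lambda)+\kappa\big].$$

If $\Delta(x_L)\le0$, the supremum is therefore $\varphi(0,\beta_0)$. It is approached as $\lambda\to0$ and is not attained. ∎

**Proof of Theorem 1.** We have $\sum e^{-z_i}=e^{-1}\sum e^{-\beta_0(s_i-\bar s)}$. Within a gap, the numbers $s_i-\bar s$ do not depend on $x_L$, sum to zero and are not all zero. The sum is therefore strictly increasing in $\beta_0$, and $\beta_0$ increases with $x_L$. At $x_L=X_{(2)}-$ we have $z=(2,0)$. This proves (1).

Let $z$ be the vector at $x_L=X_{(k+1)}$. Passing to $X_{(k+1)}-$ appends a zero and multiplies the other coordinates by $1+1/k$. Hence

$$D_k^+-D_{k+1}=\frac12-\sum_{i=1}^ke^{-z_i}\big(1-e^{-z_i/k}\big). \tag{2}$$

The sum is at most $k^{-1}\sum z_ie^{-z_i}\le1/e$, which proves (2).

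Statement (3) follows from (1) and (2). Counting left endpoints also gives

$$J_N=\sum_{k=2}^{N-1}\mathbf 1\{D_k<0<D_k^+\}+\mathbf 1\{D_N<0\}.\qquad∎ \tag{3}$$

### 5.2 Proof of Theorem 2

We begin with some properties of $\Psi$. Put

$$\zeta(s)=|\bar s-1|+\Big|\frac1k\sum s_ie^{-s_i}-\frac14\Big|.$$

**Lemma 2.** *The function $\Psi$ is scale invariant and $|\Psi|\le k/2$. Moreover:*

1. *If $\phi$ is increasing and concave with $\phi(0)=0$, then $\Psi(\phi(s))\ge\Psi(s)$, where $\phi$ acts on each coordinate.*
2. *If $s_i\le s_i'\le(1+\epsilon)s_i$ for all $i$, then $|\Psi(s')-\Psi(s)|\le k\epsilon$.*
3. *If $\zeta(s)\le\frac12$ and $0\le s_i'-s_i\le\epsilon\le1$ for all $i$, then*
$$\Psi(s')-\Psi(s)=\sum_i\big(e^{-s_i}-\tfrac14\big)(s_i'-s_i)+O\big(k\epsilon(\epsilon+\zeta(s))\big).$$

*Proof.* (1) This is a classical majorization argument [13]. Order $s$ decreasingly and let $z'$ be the normalisation of $\phi(s)$. Since $\phi(x)/x$ is nonincreasing, $z_i-z_i'$ changes sign at most once, from $+$ to $-$. So $z$ majorizes $z'$, and convexity gives $\sum e^{-z_i}\ge\sum e^{-z_i'}$.

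(2) For the nonzero coordinates, $|\ln z_i'-\ln z_i|\le\epsilon$, and the function $t\mapsto\exp(-e^t)$ is 1-Lipschitz.

(3) We have $\partial_i\Psi=\big(e^{-z_i}-k^{-1}\sum_jz_je^{-z_j}\big)/\bar s$. On the segment from $s$ to $s'$, the mean is at least $\frac12$ and lies within $\epsilon+\zeta(s)$ of 1. There $\partial_i\Psi=e^{-s_i}-\frac14+O(\epsilon+\zeta(s))$. ∎

Next we put both kinds of sample on one probability space. Let $U_k$ be the true survival function evaluated at $X_{(k)}$, so that $U_1<\dots<U_N$ are uniform order statistics, and let $U_{N+1}=1$. By Rényi's representation, the variables $E_j=j\ln(U_{j+1}/U_j)$ are independent standard exponentials. Extend them to an infinite sequence. Define

$$s^{(k)}_i=\sum_{j=i}^{k-1}\frac{E_j}j\quad(1\le i\le k),\qquad \phi_q(x)=\ln\frac{e^x-q}{1-q},\qquad D_k(q)=\Psi\big(\phi_q(s^{(k)})\big).$$

The first $k-1$ coordinates of $s^{(k)}$ are distributed as an ordered standard exponential sample, and the last is zero. In particular $\zeta(s^{(k)})=O_*(k^{-1/2})$.

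For a log-logistic sample put $q_k=U_k/(1+\eta)$. By (1), $(X_{(k)}/\alpha)^\beta=1/q_k-1$. Hence

$$\beta\ln\frac{X_{(i)}}{X_{(k)}}=\phi_{q_k}\big(s_i^{(k)}\big),\qquad D_k=D_k(q_k). \tag{4}$$

For a Pareto sample, (4) holds with $q_k=0$. In both cases $q_k$ is independent of $E_1,\dots,E_{k-1}$.

Now let $T_j=E_1+\dots+E_j$ and define

$$F_j=(j-1)\ln\frac{T_j}{T_{j-1}}\quad(j\ge2),\qquad S_k=\sum_{j=2}^{k-1}j\,(F_j-1),\qquad Z_k=4k\,D_k(0).$$

The ratios $T_{j-1}/T_j$ are independent $\mathrm{Beta}(j-1,1)$ variables. So the $F_j$ are again independent standard exponentials, and $S_k$ is a centred random walk with variance asymptotic to $k^3/3$.

**Lemma 3.**

1. *$Z_k$ is a coordinatewise nondecreasing function of $F_2,\dots,F_{k-1}$. For $k\ge3$ we have $\mathbb P(Z_k=0)=0$ and $\mathbb P(Z_k>0)>0$.*
2. *$Z_k=S_k+O_*(k)$.*

*Proof.* (1) By scale invariance we may fix $T_{k-1}$, which is the sum of the coordinates of $s^{(k)}$. The vector $s^{(k)}$ is then determined by $F_2,\dots,F_{k-1}$.

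Raising $F_j$ multiplies $E_1,\dots,E_{j-1}$ by a common factor less than 1 and leaves $E_{j+1},\dots,E_{k-1}$ unchanged. It therefore contracts the $j$ largest coordinates of $s^{(k)}$ towards their mean and fixes the others. By strict convexity, $Z_k$ strictly increases. In particular $Z_k$ has no atoms for $k\ge3$.

As $F_{k-1}\to\infty$, $D_k(0)$ tends to $\frac k2-1-(k-1)e^{-k/(k-1)}$. This exceeds $0.05$ for $k=3,4$. For $k\ge5$ it exceeds $\frac k2-1-\frac{k-1}e>0$.

(2) See Appendix A. ∎

**Lemma 4.** *For $0\le q\le q'<1$,*

$$0\le D_k(q')-D_k(q)\le k\,\frac{q'-q}{1-q'}. \tag{5}$$

*For a log-logistic sample, $2\le k\le N$ and every $r\ge1$,*

$$4kD_k=Z_k+\frac{k^3}{6n}+O_*\Big(\frac{k^{5/2}}n+\frac{k^4}{n^2}\Big), \tag{6}$$

$$\mathbb P(D_k<0)\le C_r\,(n^2/k^3)^r. \tag{7}$$

*Proof.* We have $\phi_{q'}=\phi_p\circ\phi_q$ with $1-p=(1-q')/(1-q)$. The function $\phi_p$ is concave, vanishes at 0, and has slope between 1 and $1/(1-p)$. So (5) follows from Lemma 2(1) and (2).

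For $q\le\frac12$ we have $\phi_q(x)-x=q(1-e^{-x})+O(q^2)$, uniformly in $x\ge0$. A standard exponential $E$ satisfies $\mathbb E\,(e^{-E}-\frac14)(1-e^{-E})=\frac1{24}$. Lemma 2(3) therefore gives

$$\Big|D_k(q)-D_k(0)-\frac{kq}{24}\Big|\le Ckq\,(q+\zeta_k), \tag{8}$$

where

$$\zeta_k=\zeta(s^{(k)})+\Big|\frac1k\sum_i\big(e^{-s_i^{(k)}}-\tfrac14\big)\big(1-e^{-s_i^{(k)}}\big)-\frac1{24}\Big|=O_*(k^{-1/2}).$$

If $q>\frac12$, then (8) follows from $|\Psi|\le k/2$. If $q\le\frac12$ and $\zeta(s^{(k)})>\frac12$, it follows from (5). So (8) holds for all $q\in[0,1)$. Since $U_k$ is $\mathrm{Beta}(k,N+1-k)$, we have $q_k=k/n+O_*(\sqrt k/n)$, and (6) follows.

For (7), take $q=ck/n$ with $c\le\frac16$ small. By (8) and Lemma 3, $D_k(q)\ge ck^2/(48n)+O_*(\sqrt k)$. By (5), $D_k\ge D_k(q)$ unless $U_k<ck/N$, and this event has probability at most $(ec)^k$. Markov's inequality completes the proof. ∎

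**Lemma 5.** *For integers $2\le l\le L$ there is, on an enlarged probability space, a standard Brownian motion $B$ independent of $F_2,\dots,F_{l-1}$ such that*

$$\sup_{l\le t\le L}\Big|S_{\lfloor t\rfloor}-S_l-B\Big(\frac{t^3-l^3}3\Big)\Big|=O_*(L\ln L).$$

*Proof.* Apply the KMT theorem to $\xi_j=F_{l+j-1}-1$. With $A(u)=\sum_{j\le u}\xi_j$, we get $\sup_{u\le L}|A(u)-W(u)|=O_*(\ln L)$. Summation by parts gives

$$S_{\lfloor t\rfloor}-S_l=(t-1)A(t-l)-\int_0^{t-l}A(u)\,du=\int_0^{t-l}(l+u)\,dW(u)+O_*(L\ln L),$$

uniformly in $t$. The last integral is a Brownian motion run at time $(t^3-l^3)/3$. ∎

Fix $\delta\in(0,\frac1{300}]$ and put

$$L=\lfloor n^{2/3+\delta}\rfloor,\qquad\gamma=n^{2/3+5\delta},\qquad H(x)=1-e^{-\max(x,0)/n}.$$

By (7), the event $K_N>L$ is negligible.

**Lemma 6.** *For a log-logistic sample and every $A$, uniformly in $2\le l\le L$ and in events $\mathcal E$ determined by $F_2,\dots,F_{l-1}$,*

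$$\mathbb P(\mathcal E,\,K_N<l)=\mathbb E\Big[H\Big(S_l+\frac{l^3}{6n}\Big);\mathcal E\Big]+O\Big(\frac\gamma n\,\mathbb P(\mathcal E)+N^{-A}\Big).$$

*Proof.* For $t\ge l$ let

$$V(t)=S_l+B\Big(\frac{t^3-l^3}3\Big)+\frac{t^3}{6n}.$$

For indices up to $L$, the errors in Lemma 3(2), (6) and Lemma 5 are $O_*(n^{2/3+4\delta})$. So outside a negligible event,

$$\big|4\lfloor t\rfloor D_{\lfloor t\rfloor}-V(t)\big|\le\gamma\qquad(l\le t\le L). \tag{9}$$

In the time $(t^3-l^3)/3$, the process $V$ is a Brownian motion with drift $1/(2n)$. The amount by which it ever falls below its current value is thus exponential with mean $n$, independently of the past. Since $V(L)=L^3/(6n)+O_*(L^{3/2})$ and $L^3/n\asymp n^{1+3\delta}$, the event $\inf_{t\ge L}V(t)\le0$ is negligible.

Outside a negligible event we therefore have

$$\inf V>\gamma\ \Longrightarrow\ K_N<l\ \Longrightarrow\ \inf V\ge-\gamma.$$

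Given $F_2,\dots,F_{l-1}$, the outer two events have probabilities $H(V(l)\mp\gamma)$. The function $H$ is $1/n$-Lipschitz, which gives the claim. ∎

**Proof of Theorem 2.** (1) For $m>L$, both probabilities are $1-O(N^{-A})$. For $m\le L$, apply Lemma 6 with $l=m$ and $\mathcal E$ the whole space. By Lemma 5, $S_m=\sqrt{m^3/3}\,\mathcal N+O_*(m\ln m)$. With $t=m^3/(12n^2)$ this gives

$$\mathbb P(K_N<m)=\mathbb E\big(1-e^{-2\sqrt t\,\mathcal N-2t}\big)^++O(\gamma/n).$$

The expectation equals $\Phi(\sqrt t)-\Phi(-\sqrt t)=\mathbb P(\chi_1^2<t)$, and $\delta$ can be taken arbitrarily small.

(2) The first limit follows from (1). The point $x^*$ lies between $X_{(K_N+1)}$ and $X_{(K_N)}$. Moreover $(\alpha/X_{(k)})^\beta=q_k/(1-q_k)=(1+o_P(1))\,k/n$, uniformly in $N^{1/2}\le k\le L+1$. This gives the second limit.

(3) Use (9) with $l=2$. In the time $u=(t^3-8)/(12n^2)$, the process $2\lfloor t\rfloor D_{\lfloor t\rfloor}/n$ is uniformly within $o_P(1)$ of

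$$Y(u)=\frac{B(4n^2u)}{2n}+u,$$

which is a standard Brownian motion with unit drift. Let $g$ be its last zero. Almost surely $Y$ tends to infinity, takes negative values arbitrarily shortly before $g$, and has a zero set of measure zero. Hence, in probability,

$$\frac{K_N^3}{12n^2}-g\to0,\qquad\frac1{4n^2}\sum_{k:\,D_k<0}k^2-\mathrm{Leb}\{Y<0\}\to0.$$

The process $uY(1/u)$ is a Brownian motion started at 1, with first zero $1/g$. By the strong Markov property, $Y(u)=u\widetilde W(1/u-1/g)$ for $u\le g$, where $\widetilde W$ is a Brownian motion independent of $g$. Given $g$, this is a Brownian bridge. By Lévy's theorem [14], the fraction of time that a bridge spends below zero is uniform on $[0,1]$. ∎

### 5.3 Proof of Theorem 3

For $m\ge3$ and a deterministic sequence $b$ with $|b_k|\le k$, let

$$\tau=\tau(m,b)=\min\{k\ge m: Z_k+b_k<0\}.$$

**Lemma 7.** *The constant $h(m,b)=\mathbb E[-S_\tau]$ is finite. Put $h_m=h(m,0)$. With $C$ independent of $m$, $b$ and $k\ge m$, the following holds.*

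1. *$\mathbb P(\tau>k)\le C\,(m/k)^{3/2}$.*
2. *$\big|\mathbb E[S_k;\tau>k]-h(m,b)\big|\le C\,m^{3/2}k^{-2/5}$.*
3. *$h(m,b)\sim m^{3/2}/\sqrt{6\pi}$ as $m\to\infty$, uniformly in $b$.*
4. *For fixed $m$, $h(m,b)\to h_m$ as $\sup_k|b_k|/k\to0$.*

*Proof.* Let $R_k=Z_k+b_k-S_k$, which is $O_*(k)$ by Lemma 3. Put $\Theta_k=\sum_{j\ge k}(|R_j|-j^{11/10})^+$. Then $\mathbb E\Theta_k=O(k^{-A})$ for every $A$.

On $\{\tau>k\}$ we have $S_k\ge-|R_k|$. If $\tau=j>m$, then $S_j<|R_j|$ and $S_j\ge S_{j-1}-j\ge-|R_{j-1}|-j$. Therefore

$$|S_\tau|\le2\tau^{11/10}+\Theta_{\tau-1}\qquad\text{on }\{m<\tau<\infty\}. \tag{10}$$

(1) Let $p_k=\mathbb P(\tau>k)$. By Lemma 3(1), the event $\{\tau>k\}$ is increasing in the $F_j$, and so is $S_k^+$. Harris's inequality, optional stopping and (10) give

$$p_k\,\mathbb ES_k^+\le\mathbb E[S_k^+;\tau>k]\le\mathbb ES_{\tau\wedge k}^+=\mathbb ES_{\tau\wedge k}^-\le\mathbb ES_m^-+2\,\mathbb E(\tau\wedge k)^{11/10}+C.$$

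The central limit theorem and uniform integrability give $\mathbb ES_k^+=\mathbb ES_k^-\sim k^{3/2}/\sqrt{6\pi}$. Hence

$$k^{3/2}p_k\le Cm^{3/2}+C\sum_{j=m}^{k-1}j^{-7/5}\big(j^{3/2}p_j\big).$$

Since $\sum j^{-7/5}<\infty$, the discrete Gronwall inequality proves (1).

(2) By (1) and (10), $\mathbb E[|S_\tau|;\tau>k]\le Cm^{3/2}k^{-2/5}$. In particular $h(m,b)$ is finite. Optional stopping gives $\mathbb E[S_k;\tau>k]=\mathbb E[-S_\tau;\tau\le k]$, and (2) follows.

(3) Take $k=m$ in (2). The term $\mathbb E[S_m;S_m+R_m\ge0]$ differs from $\mathbb ES_m^+$ by at most $\mathbb E|R_m|=O(m)$.

(4) For fixed $k$, $\mathbb E[S_k;\tau>k]$ is continuous at $b=0$, because $\mathbb P(Z_j=0)=0$ for $j\ge3$. The bound in (2) is uniform in $b$. ∎

**Proof of Theorem 3.**

*Log-logistic samples.* Take $\delta=1/300$, so that $\gamma\le n^{0.69}$, and let $l=\lfloor n^{0.48}\rfloor$. For $k\le l$, (6) gives $4kD_k-Z_k=O_*(kn^{-0.04})$.

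Put $b_k^\pm=\pm kn^{-0.03}$ and $\tau^\pm=\tau(m,b^\pm)$. For $3\le m\le l$, outside a negligible event,

$$\{\tau^->l,\ K_N<l\}\subset\{K_N<m\}\subset\{\tau^+>l,\ K_N<l\}.$$

We apply Lemma 6 to $\mathcal E=\{\tau^\pm>l\}$. We have $|nH(x)-x|\le x^-+x^2/n$. On $\mathcal E$ we also have $S_l^-\le|R_l|$, and $l^3/n\le l$. So on $\mathcal E$,

$$nH\Big(S_l+\frac{l^3}{6n}\Big)=S_l+O_*(l).$$

The error contributes at most $\gamma\,\mathbb P(\mathcal E)+O(N^{-A})$ to the expectation. Lemma 7(1) and (2) now give

$$n\,\mathbb P(\tau^\pm>l,\ K_N<l)=h(m,b^\pm)+O\big(m^{3/2}(l^{-2/5}+\gamma l^{-3/2})\big).$$

Since $l^{3/2}\asymp n^{0.72}$, the error is $o(m^{3/2})$, uniformly in $m\le l$.

For fixed $m$, Lemma 7(4) yields $n\,\mathbb P(K_N<m)\to h_m$. For $m\to\infty$ with $m\le n^{0.47}$, Lemma 7(3) yields

$$\mathbb P(K_N<m)\sim\frac{m^{3/2}}{\sqrt{6\pi}\,n}\sim\mathbb P\Big(\chi_1^2<\frac{m^3}{12n^2}\Big).$$

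For $m>n^{0.47}$, the chi-square probability is at least $cn^{-0.295}$, while the error in Theorem 2(1) is $O(n^{-0.31})$. This proves (2).

*Pareto samples.* Here $\{K_N<m\}=\{\tau>N\}$ with $\tau=\tau(m,0)$. Take $l=\lfloor N^{3/4}\rfloor$ and $\sigma^2=(N^3-l^3)/3$. By Lemmas 3 and 5, outside a negligible event,

$$\Big|Z_{\lfloor t\rfloor}-S_l-B\Big(\frac{t^3-l^3}3\Big)\Big|\le N^{1.1}\qquad(l\le t\le N).$$

By the reflection principle, $x+B$ stays positive up to time $\sigma^2$ with probability $H_0(x)=\mathbb P(\sigma|\mathcal N|<x)$. This function is $1/\sigma$-Lipschitz, so

$$\mathbb P(\tau>N)=\mathbb E[H_0(S_l);\tau>l]+O\big(N^{1.1}\sigma^{-1}\,\mathbb P(\tau>l)+N^{-A}\big).$$

Also $|\sigma\sqrt{\pi/2}\,H_0(x)-x|\le x^-+|x|^3/\sigma^2$. At $x=S_l$ this bound is $O_*(l)$ on $\{\tau>l\}$. Lemma 7 gives

$$\sigma\sqrt{\pi/2}\;\mathbb P(\tau>N)=h_m+O\big(l^{-2/5}+N^{1.1}l^{-3/2}\big)=h_m+o(1).$$

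Thus $N^{3/2}\,\mathbb P(K_N<m)\to\sqrt{6/\pi}\,h_m$.

*Positivity of $h_m$.* By Lemma 7(3), $h_{m'}>0$ for some $m'>m$. Harris's inequality gives

$$\mathbb P(\tau(m,0)>N)\ge\mathbb P(\tau(m',0)>N)\prod_{k=m}^{m'-1}\mathbb P(Z_k\ge0).$$

The product is positive by Lemma 3(1). Multiplying by $N^{3/2}$ and letting $N\to\infty$ shows that $h_m>0$. This completes (1) and (3). ∎

### 5.4 Proof of Theorem 4

For a log-logistic sample let $L=\lfloor n^{0.67}\rfloor$. By (7), the terms of (3) with $k>L$ contribute $o(1)$ to the mean. For a Pareto sample let $L=N-1$, and read $1/n$ as 0. In both cases, $k\le L$ implies $k/n\le k^{-1/3}$ and $k^3/n^2\le k^{1/50}$.

We show that, uniformly in $k\le L$,

$$\mathbb P(D_k<0<D_k^+)=\rho_k+O(k^{-0.54}),\qquad\rho_k=\sqrt{\frac3{2\pi k}}\;e^{-k^3/(24n^2)}. \tag{11}$$

It suffices to consider large $k$. Put $d=\lfloor k^{1/6}\rfloor$ and $k'=k-d$.

*Step 1: increments.* Let $k'\le j\le k$ and $s=\phi_{q_j}(s^{(j)})$. We have $q_{k+1}=O_*(k^{-1/3})$. Since $|\Psi|\le k$ for all vectors involved, we may discard events of probability $O(k^{-A})$ and assume $q_{k+1}\le\frac12$. Then $s$ differs from $s^{(j)}$ by $O(q_{k+1})$ in each coordinate. So $\zeta(s)$ and $j^{-1}\sum e^{-s_i}-\frac12$ are both $O_*(k^{-1/3})$.

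By (4), lowering $x_L$ from $X_{(j)}-$ to $X_{(j+1)}$ adds

$$\phi_{q_{j+1}}(E_j/j)=\big(1+O(q_{k+1})\big)E_j/j$$

to each coordinate of $s$. Lemma 2(3) and formula (2) give, respectively,

$$D_j^+-D_j=\tfrac14E_j+O_*(k^{-1/3}),\qquad D_{j+1}-D_j^+=-\tfrac14+O_*(k^{-1/3}).$$

*Step 2: independence.* Let $\Xi=4D_{k'}(q_{k+1})$ and $\Sigma=\sum_{j=k'}^{k-1}(E_j-1)$. The variables $\Xi$, $\Sigma$ and $E_k$ are independent, because they depend on disjoint sets of the $E_j$.

By (5), $\Xi-4D_{k'}=O_*(kd/n)=O_*(k^{-1/6})$. Summing the increments from Step 1 gives

$$4D_k=\Xi+\Sigma+O_*(k^{-1/6}),\qquad4D_k^+=\Xi+\Sigma+E_k+O_*(k^{-1/6}). \tag{12}$$

*Step 3: the density of $\Xi+\Sigma$.* By Lemmas 3 to 5, $\Xi=G+O_*(k^{1/50})$, where $G$ is normal with mean $k^2/(6n)$ and variance $k/3$. The distribution functions of $\Xi$ and $G$ therefore differ by $O(k^{1/25-1/2})$.

The shifted gamma density of $\Sigma$ is unimodal with maximum $O(d^{-1/2})$, so its total variation is $O(k^{-1/12})$. Integration by parts shows that its convolutions with the laws of $\Xi$ and of $G$ differ uniformly by $O(k^{1/25-1/2-1/12})=O(k^{-0.54})$.

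The density of $G$ equals $\rho_k$ at zero and has Lipschitz constant $O(1/k)$. Also $\mathbb E|\Sigma|\le\sqrt d$. Hence the density of $\Xi+\Sigma$ at $x$ is

$$\rho_k+O\big(k^{-0.54}+|x|/k\big).$$

*Step 4: conclusion.* By (12), outside an event of probability $O(k^{-A})$, the event $\{D_k<0<D_k^+\}$ lies between the two events

$$\{-E_k\pm k^{-1/8}<\Xi+\Sigma<\mp k^{-1/8}\}.$$

Conditioning on $E_k$ and using $\mathbb EE_k=1$ shows that each has probability $\rho_k+O(k^{-0.54})$. This proves (11).

The errors in (11) sum to $O(L^{0.46})$. This is $o(n^{1/3})$ for a log-logistic sample and $o(N^{1/2})$ for a Pareto sample. In the first case

$$\sum_{k\le L}\rho_k\sim\sqrt{\frac3{2\pi}}\int_0^\infty x^{-1/2}e^{-x^3/(24n^2)}\,dx=\frac{(24n^2)^{1/6}\,\Gamma(1/6)}{\sqrt{6\pi}}.$$

In the second case $\sum_{k<N}\rho_k\sim\sqrt{6N/\pi}$. ∎

## Appendix A Proof of statement (2) in Lemma 3

Write $s=s^{(k)}$ and $W_k=\sum_{i\le k}e^{-s_i}$. Then $W_k=k/2+O_*(\sqrt k)$ and $\bar s=T_{k-1}/k$.

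On $\{\zeta(s)\le\frac12\}$, Taylor expansion of $b\mapsto\sum e^{-s_i/b}$ at $b=1$ gives

$$D_k(0)=\frac k2-W_k-\frac{T_{k-1}-k}4+O\big(k\,\zeta(s)^2\big). \tag{13}$$

On the complement, every term is $O(k(1+\zeta(s)))$, so (13) holds there too. The error in (13) is $O_*(1)$.

From $W_1=1$ and $W_{j+1}=1+e^{-E_j/j}W_j$ we obtain

$$(j+1)W_{j+1}-jW_j=j+1+W_j\omega_j,\qquad\omega_j=(j+1)e^{-E_j/j}-j.$$

Here $\mathbb E\omega_j=0$ and $\omega_j=1-E_j+O_*(1/j)$. So the variables $W_j\omega_j+\frac j2(E_j-1)$ are martingale differences of size $O_*(\sqrt j)$. By Burkholder's inequality,

$$kW_k=\frac{k^2}2-\frac12\sum_{j<k}j(E_j-1)+O_*(k).$$

Insert this into (13) and use $\sum_{j=1}^{k-1}(2j-k)=0$. With $M_j=T_{j-1}/(j-1)$, the result is

$$Z_k=\sum_{j=1}^{k-1}(2j-k)E_j+O_*(k)=\sum_{j=2}^{k-1}(j-1)(E_j-M_j)+O_*(k). \tag{14}$$

Finally, $F_j=(j-1)\ln(1+E_j/T_{j-1})$ and $M_j=1+O_*(j^{-1/2})$. Expanding on $\{M_j\ge\frac12\}$ gives

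$$F_j-1=(E_j-M_j)+(E_j-1)(1-M_j)+O_*(1/j).$$

The complementary event has probability at most $e^{-cj}$ and all terms are $O_*(1)$, so the expansion holds everywhere.

The variables $j(E_j-1)(1-M_j)$ are martingale differences of size $O_*(\sqrt j)$, so their sum over $j<k$ is $O_*(k)$. Multiplying the expansion by $j$, summing, and comparing with (14) gives $S_k=Z_k+O_*(k)$. ∎
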